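# Tight Linear Bounds for Nonlinear Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear lower bounds for differentiable games are usually proved on quadratic games, where a condition number $\kappa$ costs $\Theta(\kappa\log(1/\epsilon))$ gradient evaluations. We determine the cost for nonlinear general-sum games. We define the condition number of an $n$-player game from the quadratic games that can be assembled out of the players' local models. A first-order method solves every game with finite $\kappa$ in $O(\kappa^2\log(\kappa/\epsilon))$ steps. It needs no convexity, monotonicity or Lipschitz Jacobian, and the bound depends neither on the dimension nor on $n$. We prove a matching $\Omega(\kappa^2\log(1/\epsilon))$ lower bound for every $n\ge2$. It applies to all randomised algorithms, even those that see derivatives of every order. Nonlinear games are therefore quadratically harder than quadratic ones. Finally, we show that the usual condition number of the Jacobian cannot replace ours: it can be at most $3/2$ while every deterministic first-order method needs a number of steps linear in the dimension.

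## 1. Introduction

In smooth strongly convex minimisation, one condition number determines the best linear rate, and the hardest problems are quadratic. Ibrahim et al. (2020) set out to build the corresponding theory for differentiable games. They proved linear lower bounds on quadratic games and proposed condition numbers that stay finite without strong convexity. They left open when, and how fast, linear convergence is possible beyond the strongly-convex-strongly-concave setting.

Much of the later work concerns two-player zero-sum or monotone games. For a nonlinear general-sum game, the basic question remains: *which condition number guarantees a linear rate, and what is the best rate it guarantees?*

Our contributions are as follows.

1. We define a condition number $\kappa$ for $n$-player games and give a first-order method with global rate $1-\Omega(\kappa^{-2})$ (Theorem 2).
2. We prove that no algorithm has a rate better than $1-O(\kappa^{-2})$ (Theorem 4). This is our main result. It needs no span assumption and allows randomisation and derivatives of all orders. The complexity is thus $\Theta(\kappa^2\log(1/\epsilon))$, up to absolute constants.
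3. We prove that a well-conditioned Jacobian and smooth losses do not, by themselves, allow any dimension-free deterministic first-order rate (Theorem 6).

Section 2 gives the definitions and Section 3 discusses earlier work. Sections 4 and 5 state the upper and lower bounds. The appendices contain the proofs.

## 2. Preliminaries

### 2.1 Differentiable games

Player $i\in\{1,\dots,n\}$ controls a block $w_i$ of $w\in\mathbb R^d$ and has a $C^2$ loss $l_i:\mathbb R^d\to\mathbb R$. Let $E_i$ be the orthogonal projection onto block $i$. The vector field of the game is
$$v(w)=\sum_i E_i\nabla l_i(w).$$
We seek a stationary point $w^*$, that is, a zero of $v$. If each loss is convex in its own block, the stationary points are exactly the Nash equilibria. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

In one *round*, an algorithm chooses a point $\zeta_i\in\mathbb R^d$ for each player. The *first-order oracle* returns $l_i(\zeta_i)$ and $\nabla l_i(\zeta_i)$. The *full oracle* returns the value and all derivatives of $l_i$ at $\zeta_i$. Computation between rounds is unrestricted.

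The gradient $\nabla l_i$ includes derivatives with respect to the other players' parameters. Some such information is needed, since with access to $v$ alone a linear system with an orthogonal matrix can take order $d$ steps (Nachtigal et al., 1992).

### 2.2 The condition number

Replace each loss $l_i$ by its second-order Taylor model at a point $\zeta_i$. The resulting quadratic game has Jacobian
$$J(\zeta)=\sum_iE_i\nabla^2l_i(\zeta_i),\qquad \zeta=(\zeta_1,\dots,\zeta_n).$$

**Definition 1.** A game is *$(\mu,L)$-conditioned*, where $0<\mu\le L$, if for all $\zeta$,
$$\sigma_{\min}(J(\zeta))\ge\mu,\qquad \|J(\zeta)\|\le L,\qquad \Big\|\sum_i\nabla^2l_i(\zeta_i)\Big\|\le L .$$
We call $\kappa=L/\mu$ the condition number.

The two upper bounds hold with $L=\sum_iL_i$ if each $l_i$ is $L_i$-smooth.

We use Hadamard's theorem (Ortega and Rheinboldt, 1970, Theorem 5.3.10). If $F:\mathbb R^d\to\mathbb R^d$ is $C^1$ and $\sigma_{\min}(\nabla F)\ge\mu>0$ everywhere, then $F$ is a diffeomorphism. Its inverse is then $1/\mu$-Lipschitz, so
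$$|F(a)-F(b)|\ge\mu|a-b|. \tag{1}$$
Since $\nabla v(w)=J(w,\dots,w)$, a $(\mu,L)$-conditioned game has exactly one stationary point.

### 2.3 Quadratic games and other examples

Consider a quadratic game with $v(w)=Aw+b$, where terms of $l_i$ that do not involve $w_i$ have been dropped. Then $J(\zeta)=A$, and $\sum_i\nabla^2l_i$ equals $A+A^\top$ minus the block diagonal of $A$. So the best $\kappa$ is within a factor of $3$ of $\sigma_{\max}(A)/\sigma_{\min}(A)$. For bilinear zero-sum games, this ratio is the condition number of Ibrahim et al.

In two further cases every $J(\zeta)$ is an actual Jacobian of $v$, so $\mu$ has its usual meaning:

- games with $l_i=h_i(w_i)+\sum_{j\ne i}w_i^\top M_{ij}w_j$, where the $h_i$ are arbitrary smooth functions;
- games in which only one loss is not quadratic.

## 3. Background

### 3.1 Existing bounds

On quadratic games, the first-order oracle gives products with $A$ and $A^\top$. Chebyshev iteration on the normal equations then takes $O(\kappa\log(1/\epsilon))$ rounds, which is optimal (Nemirovski, 1992; Ibrahim et al., 2020; Azizian et al., 2020).

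For nonlinear min-max problems, Abernethy et al. (2019) prove linear convergence of gradient descent on $|v|^2$ when the Jacobian is uniformly nonsingular. Their rate also depends on the Lipschitz constant of the Jacobian and on a bound for $|v|$. Su et al. (2026) obtain a dimension-free first-order bound for a single uniformly nondegenerate function, with no continuity modulus on its Hessian. This covers two-player zero-sum games and corresponds to $n=1$ in Theorem 2. We claim no novelty for linear convergence in that case.

Our method uses the regularised Nikaido–Isoda function (Nikaidô and Isoda, 1955; von Heusinger and Kanzow, 2009), which Tsaknakis and Hong (2021) applied to nonconvex zero-sum games. Raghunathan et al. (2019) use a related merit function for $n$ players. They obtain a linear rate for quadratic games, and otherwise assume a Polyak–Łojasiewicz inequality. We derive an inequality of this type from Definition 1.

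### 3.2 Lower bound techniques

The domino argument of Nesterov (2004) builds a problem that reveals one coordinate per query. Rotations extend it to arbitrary algorithms (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). Flat regions also hide higher derivatives (Carmon et al., 2020). We use all three ideas.

Yue et al. (2023) show that minimisation under the Polyak–Łojasiewicz inequality cannot be accelerated. Yudin and Gasnikov (2026) prove lower bounds for Gauss–Newton-type methods on nondegenerate systems with Lipschitz Jacobian. Their bounds concern the phase before fast local convergence begins. Our hard instance must be a game whose losses have globally bounded Hessians. Its square Jacobian must also be invertible everywhere, with a bound independent of the target accuracy.

## 4. A Linear Upper Bound from Unilateral Deviations

The method maintains a profile $w^t$ and a vector $u^t$ of unilateral deviations. Starting from $u^0=0$, it iterates
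$$
\begin{aligned}
u^{t+1}&=\frac1{4L}\sum_iE_i\nabla l_i(w^t-E_iu^t),\\
w^{t+1}&=w^t-\frac1{4L}\sum_i\big[\nabla l_i(w^t)-\nabla l_i(w^t-E_iu^t)\big].
\end{aligned}\tag{2}
$$
Each iteration takes two rounds. The method does not need to know $\mu$.

**Theorem 2.** On every $(\mu,L)$-conditioned game and from every $w^0$,
$$|v(w^t)|\le3\Big(1-\frac1{28\kappa^2}\Big)^{t/2}|v(w^0)|.$$
Consequently, $|w^t-w^*|\le\epsilon|w^0-w^*|$ after $O(\kappa^2\log(3\kappa/\epsilon))$ rounds.

The proof is in Appendix A. The key observation is that the sum in the second line of (2), viewed as a function of $u$, has Jacobian $J(\zeta)^\top$. Hadamard's theorem therefore bounds it from below for deviations of any size. No finite-difference error has to be controlled.

Classes of games are often specified by a separate constraint on each player's Hessian. For such classes, the quadratic members decide whether linear convergence is possible.

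**Corollary 3.** Let $\mathcal H_1,\dots,\mathcal H_n$ be nonempty compact sets of symmetric matrices. Consider all games with $\nabla^2l_i(w)\in\mathcal H_i$ for every $w$ and $i$. Exactly one of the following holds.

1. The class contains a quadratic game with no stationary point.
2. Method (2) converges at a uniform linear rate on the whole class.

Indeed, if some $\sum_iE_iH_i$ with $H_i\in\mathcal H_i$ is singular, we can choose linear terms outside its range. Otherwise compactness gives a common pair $(\mu,L)$.

**An explicit two-player case.** Let the two blocks have equal dimension and the Hessians be bounded. Suppose the diagonal blocks of $\nabla v$ have norms at most $L_1,L_2$, and its off-diagonal blocks have smallest singular values at least $\mu_{12},\mu_{21}$. If $|J(\zeta)(a,b)|=r$, then $\mu_{12}|b|\le r+L_1|a|$ and $\mu_{21}|a|\le r+L_2|b|$. Whenever $\mu_{12}\mu_{21}>L_1L_2$, Theorem 2 therefore applies with
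$$\mu=\frac{\mu_{12}\mu_{21}-L_1L_2}{\mu_{12}+\mu_{21}+L_1+L_2}.$$

## 5. Lower Bounds for Nonlinear Games

### 5.1 A matching linear lower bound

**Theorem 4.** There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $T\ge1$ and $\kappa=L/\mu\ge2C_0$. For every randomised algorithm using $T$ rounds of the full oracle, there is a $C^\infty$, $(\mu,L)$-conditioned $n$-player game on which its output $\hat w$ satisfies
$$|\hat w-w^*|\ \ge\ \frac18\exp\Big(-\frac{C_0^2\,T}{\kappa^2}\Big)\,|w^0-w^*|$$
with probability at least $9/10$.

Each loss is convex in its own block, so $w^*$ is the unique Nash equilibrium. Only one loss is not quadratic. The dimension depends only on $n$, $T$ and $\kappa$. For deterministic algorithms, $d=4T+n+2$ suffices.

**Corollary 5 (Iteration complexity).** Let $n\ge2$, let $\kappa$ exceed an absolute constant, and let $\epsilon\le1/\kappa$. The worst-case number of rounds, over all dimensions, needed to reduce the distance to $w^*$ by a factor $\epsilon$ is
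$$\Theta\big(\kappa^2\log(1/\epsilon)\big).$$
This holds for deterministic and randomised algorithms, and for both oracles.

The proof of Theorem 4 is in Appendix B. It rests on the matrix
$$(Az)_k=\gamma\sum_{j\ge k}\beta^{j-k}z_j-z_{k-1},\qquad \beta=1-\gamma+\gamma^2,\quad\gamma\asymp1/\kappa .$$
Each row compares one coordinate with a weighted average of roughly $\kappa$ later coordinates. This averaging slows the decay of $A^{-1}e_1$ to a factor of about $1-\gamma^2$ per coordinate.

A quadratic game could not use this matrix, because one product with $A^\top$ would reveal many later coordinates at once. We place a nonlinear gate on each column, which hides that column until its coordinate has been found. The difficulty is to keep the game well conditioned however the gates are set. This works because *every* principal submatrix of $A$ has a positive determinant and an inverse of norm $O(1/\gamma)$.

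### 5.2 The Jacobian alone is not enough

Definition 1 lets the points $\zeta_i$ differ. The next result shows that a bound at a common point is not sufficient.

**Theorem 6.** There is an absolute constant $C_1$ with the following property. For every deterministic algorithm using $T$ rounds of the first-order oracle, there is a $C^\infty$ three-player game in dimension $12(T+1)$ such that:

- $\|\nabla^2l_i\|\le C_1$ everywhere, and each loss is strongly convex in its own block;
- all singular values of $\nabla v(w)$ lie in $[0.8,1.2]$, for every $w$;
- the output satisfies $|v(\hat w)|\ge\frac12|v(w^0)|>0$.

The proof is in Appendix C. It hides one row of the Jacobian by fast oscillation, in the spirit of the spirals of Nash (1954).

## 6. Conclusion

We have given a condition number for nonlinear $n$-player games and determined its optimal linear rate, $1-\Theta(\kappa^{-2})$. The acceleration available on quadratic games is impossible on this class, even with randomisation and higher derivatives.

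Two questions remain. First, our hard game is general-sum, so we do not determine whether the exponent for two-player zero-sum games with nondegenerate Hessian is $1$, $2$ or in between. Second, Theorem 6 is proved only for deterministic algorithms.

## Appendix A. Proof of Theorem 2

Divide the losses by $L$, so that $L=1$ and $\mu=1/\kappa$. Define
$$
\begin{aligned}
G(w,u)&=\sum_i\big[l_i(w)-l_i(w-E_iu)\big]-2|u|^2, & a&=\nabla_wG,\\
\tilde v(w,u)&=\sum_iE_i\nabla l_i(w-E_iu), & e&=\tilde v/4-u .
\end{aligned}
$$
Then $\nabla_uG=4e$, and (2) reads $w^+=w-a/4$, $u^+=u+e$. We show that $V=G+4|e|^2$ contracts.

Put $\zeta_i=w-E_iu$. The Jacobian of $u\mapsto a(w,u)$ is $\sum_i\nabla^2l_i(\zeta_i)E_i=J(\zeta)^\top$, and $a(w,0)=0$. By (1),
$$|a|\ge\mu|u|.\tag{3}$$

**Decrease of $V$.** Let $J_0(\zeta)$ be the block diagonal of $J(\zeta)$. It has norm at most $1$. The second derivative of $\sum_il_i(w-E_iu)$ in a direction $(h,k)$ is
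$$h^\top\Big(\sum_i\nabla^2l_i(\zeta_i)\Big)h-2k^\top J(\zeta)h+k^\top J_0(\zeta)k .$$
Its absolute value is at most $2|h|^2+2|k|^2$. The second derivative of $\sum_il_i(w)$ is at most $|h|^2$. Taylor's formula with $(h,k)=(-a/4,e)$ gives
$$G^+-G\le-\tfrac14|a|^2+4|e|^2+\tfrac3{32}|a|^2+|e|^2-2|e|^2=-\tfrac5{32}|a|^2+3|e|^2 .$$

Next, $\partial_w\tilde v=J(\zeta)$ and $\partial_u\tilde v=-J_0(\zeta)$. Since $e^+=(\tilde v^+-\tilde v)/4$,
$$4|e^+|^2\le\tfrac14\big(|a|/4+|e|\big)^2\le\tfrac1{32}|a|^2+\tfrac12|e|^2 .$$
Adding the two estimates and using (3),
$$V^+\le V-\tfrac{\mu^2}8|u|^2-\tfrac12|e|^2.\tag{4}$$

**Size of $V$.** Expanding $l_i$ at $w-E_iu$ shows that $\sum_i[l_i(w)-l_i(w-E_iu)]$ differs from $\langle\tilde v,u\rangle$ by at most $\frac12|u|^2$. Since $\tilde v=4(u+e)$,
$$\big|V-2|u+e|^2-2|e|^2\big|\le\tfrac12|u|^2 .$$
Using $\frac12|u|^2\le|u+e|^2+|e|^2$ and $4|u||e|\le|u|^2+4|e|^2$, we get
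$$|u+e|^2+|e|^2\le V\le\tfrac72|u|^2+8|e|^2.\tag{5}$$

By (4), (5) and $\mu\le1$, we have $V^+\le(1-\mu^2/28)V$. Initially $V=|v(w^0)|^2/4$. Finally, $v(w)=\tilde v(w,0)$, so
$$|v(w)|\le|\tilde v|+|u|\le5|u+e|+|e|\le\sqrt{26V}.$$
This proves the bound on $|v(w^t)|$. The distance bound follows from $\mu|w-w^*|\le|v(w)|\le|w-w^*|$. ∎

## Appendix B. Proof of Theorem 4

We may assume $w^0=0$. The letter $C$ denotes absolute constants.

### B.1 The matrix

Fix $0<\gamma\le1/2$ and $N=T+1$. Put $\beta=1-\gamma+\gamma^2$ and $\lambda=1/(1+\gamma^2)$. Define $A\in\mathbb R^{N\times N}$ by
$$A_{kj}=\begin{cases}\gamma\beta^{j-k}&j\ge k,\\-1&j=k-1,\\0&j<k-1.\end{cases}$$
Summing over diagonals gives $\|A\|\le1+\gamma/(1-\beta)\le3$.

**Lemma 7.** Every principal submatrix $A_{SS}$ has positive determinant and satisfies $\|A_{SS}^{-1}\|\le6/\gamma$. Moreover,
$$A^{-1}e_1=(\lambda,\lambda^2,\dots,\lambda^{N-1},\lambda^{N-1}/\gamma).\tag{6}$$

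*Proof.* The matrix $A_{SS}$ is positive on and above the diagonal, nonpositive on the subdiagonal, and zero below that. Consider a nonzero term in the permutation expansion of its determinant. A cycle of length $r$ uses exactly $r-1$ subdiagonal entries and has sign $(-1)^{r-1}$. So every nonzero term is positive, and the identity permutation contributes one such term.

Now let $z$ be supported on $S$. Put $f=Az$ and $c_k=\gamma\sum_{j\ge k}\beta^{j-k}z_j$. With $z_0=c_{N+1}=0$,
$$f_k=c_k-z_{k-1},\qquad c_k=\beta c_{k+1}+\gamma z_k .$$
Let $I=\{a,\dots,b\}$ be a maximal interval of $S$. Since $z_{a-1}=0$, we have $c_a=f_a$. For $a\le k<b$, the identity $\beta+\gamma=1/\lambda$ gives
$$z_k=c_{k+1}-f_{k+1},\qquad c_{k+1}=\lambda(c_k+\gamma f_{k+1}).\tag{7}$$
Hence, for $k\in I$,
$$c_k=\lambda^{k-a}f_a+\gamma\sum_{j=a+1}^k\lambda^{k-j+1}f_j .$$
We have $\sum_{i\ge1}\lambda^i=\gamma^{-2}$ and $\sum_{i\ge0}\lambda^{2i}\le\gamma^{-2}$. Young's convolution inequality and the Cauchy–Schwarz inequality give, respectively,
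$$|c_I|\le\frac2\gamma|f_I|,\qquad |c_b|\le2|f_I| .$$

It remains to bound $z_b=(c_b-\beta c_{b+1})/\gamma$. Let $a'$ be the left endpoint of the next interval of $S$. As $z$ vanishes between the two intervals, $|c_{b+1}|\le|c_{a'}|=|f_{a'}|$. If there is no next interval, then $c_{b+1}=0$ and we read $f_{a'}$ as $0$. Therefore
$$|z_I|\le|c_I|+|f_I|+|z_b|\le\frac{5|f_I|+|f_{a'}|}{\gamma}.$$
Taking the $\ell_2$ norm over all intervals gives $|z|\le6|f_S|/\gamma$.

Finally, (6) follows from (7) and $z_N=c_N/\gamma$, with $S=\{1,\dots,N\}$ and $f=e_1$. ∎

The next lemma treats gates that are partly open. Such matrices are familiar from linear complementarity (Chen and Xiang, 2006), and the reduction to vertices is classical (Rohn, 1989).

**Lemma 8.** For every diagonal $D$ with entries in $[0,1]$, the matrix $B_D=I+(A-I)D$ satisfies $\|B_D^{-1}\|\le25/\gamma$.

*Proof.* First let $D$ be the indicator of a set $S$. Then $\det B_D=\det A_{SS}>0$, where the empty determinant is $1$. The equation $B_Dz=f$ gives
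$$z_S=A_{SS}^{-1}f_S,\qquad z_{S^c}=f_{S^c}-A_{S^cS}z_S .$$
So $|z|\le(1+24/\gamma)|f|\le25|f|/\gamma$.

In general, let $\Xi$ be diagonal with independent Bernoulli entries and mean $D$. Column $j$ of $B_D$ is an affine function of $D_{jj}$ alone. So the determinant and the adjugate of $B_D$ are affine in each $D_{jj}$ separately. It follows that $\det B_D=\mathbb E\det B_\Xi>0$ and
$$B_D^{-1}=\frac{\mathbb E\big[(\det B_\Xi)\,B_\Xi^{-1}\big]}{\mathbb E\det B_\Xi}.$$
This is a convex combination of matrices of norm at most $25/\gamma$. ∎

### B.2 The gate

Fix a smooth odd function $\sigma$ with $\sigma(t)=t$ on $[-1,1]$, $0\le\sigma'\le1$, and $\sigma'=0$ outside $[-2,2]$. For $r,s>0$, define
$$\rho(z,r)=z-r\sigma(z/r),\qquad h(q,z,s)=\int_0^q\rho\big(z,\sqrt{s^2+\xi^2}\big)\,d\xi .$$
The function $\rho$ is a smooth soft threshold of width $r$. Letting the width grow with $|\xi|$ is what keeps the Hessian of $h$ in $(q,z)$ bounded.

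**Lemma 9.** The function $h$ is smooth and has the following properties.

1. $h(q,z,s)=0$ whenever $|z|\le s$.
2. $0\le h_{qz}\le1$ and $|h_q(0,z,s)-z|\le2s$.
3. $|h_{qq}|,|h_{zz}|,|h_{qs}|,|h_{zs}|\le C$.
4. $|h_s|\le C|z|$ and $|h_{ss}|\le C(1+|z|/s)$.

*Proof.* The function $\rho$ vanishes when $|z|\le r$, which gives item 1. It satisfies $0\le\rho_z\le1$, $|\rho-z|\le2r$ and $|\rho_r|\le C$. Since $h_q=\rho(z,\sqrt{s^2+q^2})$, this gives item 2 and the bounds on $h_{qq}$ and $h_{qs}$.

The second derivatives of $\rho$ vanish unless $r\le|z|\le2r$, and there they are at most $C/|z|$. Differentiate $h$ under the integral sign, with $r=\sqrt{s^2+\xi^2}$. Every integrand vanishes unless $|\xi|\le|z|$. Also $|r_s|\le1$ and $|r_{ss}|\le1/s$. The bounds on $h_{zz}$, $h_{zs}$, $h_s$ and $h_{ss}$ follow. ∎

### B.3 The game and its condition number

Two players control $x,y\in\mathbb R^m$. Let $U\in\mathbb R^{m\times N}$ have orthonormal columns $u_1,\dots,u_N$. For a small $\delta>0$, put
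$$q=(A-I)^\top U^\top x,\qquad z=U^\top y,\qquad s(y)=\delta\sqrt{1+|y|^2}.$$
The losses are
$$
l_1=\frac\Lambda2|x|^2+\langle x,y-u_1\rangle+\sum_{j=1}^Nh\big(q_j,z_j,s(y)\big),\qquad l_2=-\langle x,y\rangle .\tag{8}
$$
Each further player controls one scalar and has loss $w_i^2/2$. These players are decoupled from the first two, and we omit them. All smallness conditions on $\delta$ below depend only on $N$ and $\gamma$.

First hold $s$ fixed. By Lemma 9 and $\|A-I\|\le4$, the sum in (8) has a Hessian of norm at most $C$. The derivative of $\nabla_xl_1$ with respect to $y$ is
$$UB_DU^\top+(I-UU^\top),\qquad D_{jj}=h_{qz}(q_j,z_j,s)\in[0,1].$$

Now restore the dependence of $s$ on $y$. We have $|\nabla s|\le\delta$, $\|\nabla^2s\|\le\delta^2/s$ and $|z_j|\le s/\delta$. By Lemma 9, the chain rule adds terms of total norm at most $CN\delta$ to the Hessian.

Choose $\delta$ small, and choose $\Lambda$ to be a large enough absolute constant. Then $l_1$ is strongly convex in $x$, both losses have Hessians of norm at most $C$, and by Lemma 8,
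$$J(\zeta)=\begin{pmatrix}P&Q\\-I&0\end{pmatrix},\qquad\|P\|\le C,\quad\|Q^{-1}\|\le50/\gamma .$$
The solution of $J(\zeta)(a,b)=(f,g)$ is $a=-g$, $b=Q^{-1}(f+Pg)$. Thus $\|J(\zeta)^{-1}\|\le C/\gamma$.

The condition number is therefore at most $C_0/\gamma$ for an absolute constant $C_0$. We take $\gamma=C_0/\kappa$. Multiplying all losses by a common constant then makes the game $(\mu,L)$-conditioned.

### B.4 The equilibrium

Stationarity for player 2 gives $x^*=0$. Stationarity for player 1 then gives $y^*=Uz^*$, where
$$z^*+(A-I)\big(h_q(0,z_j^*,s(y^*))\big)_{j\le N}=e_1 .$$
By Lemma 7 and item 2 of Lemma 9,
$$|z^*-A^{-1}e_1|\le\frac{48\sqrt N\,\delta}{\gamma}\sqrt{1+|z^*|^2}.$$
By (6), $|A^{-1}e_1|\le\sqrt2/\gamma$. So for small $\delta$,
$$|w^*|\le\frac2\gamma,\qquad z^*_N\ge\frac{\lambda^T}{2\gamma}.$$

We claim that every point $w=(x,y)$ satisfies
$$|\langle u_N,y\rangle|<s(y)\quad\Longrightarrow\quad|w-w^*|\ge\tfrac18\lambda^T|w^*| .\tag{9}$$
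This is clear if $|w-w^*|>|w^*|$. Otherwise $|y|\le4/\gamma$, so $s(y)\le5\delta/\gamma$. Taking $\delta\le\lambda^T/20$, we get
$$|w-w^*|\ge z_N^*-s(y)\ge\frac{\lambda^T}{4\gamma}\ge\tfrac18\lambda^T|w^*| .$$

### B.5 The domino argument

Only $l_1$ depends on $U$. Let $l_1^{(t)}$ be $l_1$ with the sum in (8) restricted to $j<t$. Since $A_{kj}=0$ for $k>j+1$, the quantity $q_j$ involves only $u_1,\dots,u_{j+1}$. Hence $l_1^{(t)}$ depends only on $u_1,\dots,u_t$.

Consider the run in which round $t$ is answered using $l_1^{(t)}$. Let $y^t$ be the $y$-part of the query to $l_1$ in round $t$, and let $y^N$ be the $y$-part of the output. Given the algorithm's random seed, $y^t$ depends only on $u_1,\dots,u_{t-1}$. Define the event
$$\mathcal E=\big\{|\langle u_j,y^t\rangle|<s(y^t)\ \text{ for all }1\le t\le j\le N\big\}.$$

On $\mathcal E$, item 1 of Lemma 9 shows that $l_1=l_1^{(t)}$ in a neighbourhood of the $t$-th query. All derivatives agree there. By induction on $t$, this run coincides with the run on the true game, and (9) applies to its output.

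Draw $U$ uniformly at random. Given the seed and $u_1,\dots,u_{t-1}$, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $m-N$. Markov's inequality for $\langle u_j,y^t\rangle^2$ and a union bound give
$$\Pr(\mathcal E^c)\le\frac{N^2}{\delta^2(m-N)}.$$
For large $m$ this is at most $1/10$. By averaging, there is a fixed $U$ for which $\mathcal E$ has probability at least $9/10$ over the seed. Since $\lambda\ge e^{-\gamma^2}$, the stated bound follows.

For a deterministic algorithm, take $m=2N$. Choose each $u_t$ in turn to be orthogonal to $y^1,\dots,y^t$ and to $u_1,\dots,u_{t-1}$. Then $\mathcal E$ holds, and the dimension is $4N+n-2$. ∎

## Appendix C. Proof of Theorem 6

Let $m=6T+6$ and $w^0=0$. The three players control $\tau\in\mathbb R$, $x\in\mathbb R^{m-1}$ and $y\in\mathbb R^m$.

### C.1 The answers

We maintain subspaces $X\subset\mathbb R^{m-1}$ and $Y\subset\mathbb R^m$ of equal dimension, and an isometry $P:Y\to X$, extended by zero on $Y^\perp$. Whenever the algorithm names a point, as a query or as its output, we extend $P$ so that $x\in X$ and $y\in Y$. This adds at most two dimensions. We answer using
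$$\bar l_1=\tau+\tfrac1{20}\tau^2,\qquad\bar l_2=\langle x,Py\rangle+\tfrac1{20}|x|^2,\qquad\bar l_3=-\langle(\tau,x),y\rangle+\tfrac1{20}|y|^2 .$$
Later extensions of $P$ do not change earlier answers. At most $3T+1$ points are named, so at the end we can extend $P$ until $\dim X=\dim Y=m-4$.

The corresponding vector field has norm $1$ at the origin. Let $R$ be its norm at the output, where $|Py|=|y|$. Its last two blocks give
$$|y|\le R+|x|/10,\qquad|(\tau,x)|\le R+|y|/10 .$$
Hence $|\tau|\le10R/9$. The first block gives $1\le R+|\tau|/10$, so $R\ge0.9$.

It remains to build a game with the stated properties whose values and gradients agree with these answers.

### C.2 An oscillating frame

Identify $Y^\perp$ with the quaternions $\mathbb H\cong\mathbb C^2$, and $X^\perp$ with the imaginary quaternions. Let $\xi$ and $\eta$ be the components of $x$ and $y$ in $X^\perp$ and $Y^\perp$. Both vanish at every named point.

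Fix a smooth $\chi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. Let $b_j\in\mathbb C^2$ be $(1,0)$ for even $j$ and $(0,1)$ for odd $j$. For a large constant $K$ and $r>0$, define
$$\Gamma(\tau,r)=-\mathrm i\sum_j\chi(\log_Kr-j)\,K^{j+2}e^{\mathrm i\tau/K^{j+2}}\,b_j,\qquad\omega=\partial_\tau\Gamma .$$
At most two consecutive terms are nonzero, so $|\omega|=1$. For these terms, $Kr<K^{j+2}<K^3r$.

Substitute $r=(\varrho^2+|\xi|^2+|\eta|^2)^{1/2}$ with $\varrho>0$. Then $|\nabla r|\le1$ and $\|\nabla^2r\|\le1/r$. Differentiating term by term gives
$$|\nabla^k\omega|\le\frac{C}{r^k\log K}\quad(k=1,2),\qquad|\nabla^k\Gamma|\le CK^3r^{1-k}\quad(k=0,1,2).\tag{10}$$

### C.3 The game

Let $\omega\xi$ denote the quaternion product, and put
$$l_1=\bar l_1+\langle\Gamma,\eta\rangle-\phi,\qquad l_2=\bar l_2+\langle\omega\xi,\eta\rangle,\qquad l_3=\bar l_3 .$$
The correction $\phi$ is chosen as follows. At the origin and at each named point, $\langle\omega\xi,\eta\rangle$ vanishes together with its gradient. At these points $\langle\Gamma,\eta\rangle$ also vanishes, and its gradient has norm at most $CK^3\varrho$. Fix smooth bumps with disjoint supports, each equal to $1$ near one of these points. Let $\phi$ be the sum of the bumps, each multiplied by the linearisation of $\langle\Gamma,\eta\rangle$ at its point. All answers are now correct, and $\sup\|\nabla^2\phi\|\to0$ as $\varrho\to0$.

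The first block of the vector field is $1+\tau/10+\langle\omega,\eta\rangle-\partial_\tau\phi$. It involves $\omega$ but not $\Gamma$. Since $|\xi|,|\eta|\le r$, the bounds (10) show that, with the variables grouped as $((\tau,x),y)$,
$$\nabla v=\begin{pmatrix}0&Q\\-I&0\end{pmatrix}+\frac1{10}I+Z,\qquad\|Z\|\le\frac C{\log K}+\|\nabla^2\phi\| .$$
Here $Q$ sends $y$ to $Py$ together with the four inner products of $\eta$ with $\omega,\omega\mathbf i,\omega\mathbf j,\omega\mathbf k$. These quaternions are orthonormal, so $Q$ is orthogonal.

Choose $K$ to be a large absolute constant, and then $\varrho$ small, so that $\|Z\|\le1/20$. All singular values of $\nabla v$ now lie in $[0.85,1.15]$. Each player's own Hessian block is at least $I/20$. Finally, (10) bounds all three Hessians by $CK^3$, which is an absolute constant. ∎
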